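# The Asymptotically Optimal Worst-Case SNR in Lexicographic Measurement Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse signal in $\mathbb R^N$ is to be detected in white noise from $m$ linear measurements. We study the largest worst-case signal-to-noise ratio (SNR) that a design can guarantee, normalized so that the optimum for $k=1$ is one. Let $N/m\to\infty$, put $L=\ln(N/m)$, and consider sparsity levels that are at least a fixed positive power of $N/m$. We prove two sharp results. First, if $kL/m\to0$, then *every* design loses at least a fraction $(2-o(1))\sqrt{kL/m}$ of the SNR. A random projection matches this bound when $\ln(m/k)=o(L)$. Second, we solve an asymptotic form of the lexicographic design problem of Zahedi, Pezeshki and Chong. Among designs whose loss tends to zero at one level $k_1=o(m/L)$, the best limiting SNR at a level with $2kL/m\to\alpha_0\in(0,\infty)$ is the root $\lambda<1$ of $\lambda-1-\ln\lambda=\alpha_0$. A random projection attains it. Neither result assumes low coherence, equal column norms, or an upper restricted isometry bound.

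## 1. Introduction

Compressive detection is usually analyzed for random measurement matrices (see, e.g., [1]). Zahedi, Pezeshki and Chong [2] asked what can be gained by designing the matrix. They proposed to maximize the worst-case SNR over sparse signals lexicographically, giving priority to the lower sparsity levels. They showed that level $k=1$ selects the uniform tight frames, and that level $k=2$ selects those of least coherence. For $k>2$ they gave coherence bounds, and their small-scale experiments favored designed frames over random ones. The same framework was later applied to detection under secrecy constraints [3].

For Gaussian matrices, the relevant sparse eigenvalues are well understood. Performance guarantees with explicit constants appear in [4] and [5], and converse estimates for the same ensemble appear in [6] and [7]. In particular, the constant $2$ in our first result occurs for Gaussian matrices in [5] and [6]. These papers do not limit what another design could achieve.

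Bounds that hold for all matrices are less precise. Packing arguments (see, e.g., [8]) show that stable recovery needs on the order of $k\ln(N/k)$ measurements, but they do not determine the attainable SNR. Sarvotham and Baraniuk [9] bound the extreme singular values of submatrices of an arbitrary matrix. Their bound for general $k$ comes from averaging characteristic polynomials over all submatrices, and their packing bound is for $k=2$. They too observe numerically that Gaussian matrices are far from optimal at small sizes.

Does the advantage of design survive in large problems, and what is the optimal value? We answer both questions for the lexicographic criterion, in the asymptotic range described in the next section.

## 2. Problem Statement and Main Contributions

We test $\mathcal H_0:\ y=\Phi n$ against $\mathcal H_1:\ y=\Phi(s+n)$, where $\Phi\in\mathbb R^{m\times N}$ has rank $m$ and $n\sim\mathcal N(0,I/N)$. The signal $s$ is a unit vector that is $k$-sparse in a known orthonormal basis $\Psi$. An invertible transformation of $y$ does not change the test, so we may take $\Phi\Phi^T=I$.

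A *design* is therefore a real $m\times N$ matrix $C=\Phi\Psi$ with $CC^T=I$. Its worst-case SNR is $m\rho_k(C)$, where
$$
\rho_k(C)=\frac Nm\,\min_{|T|=k}\lambda_{\min}(C_T^TC_T)\in[0,1]
$$
and $C_T$ consists of the columns indexed by $T$. We call $1-\rho_k(C)$ the *loss* at level $k$. It is nondecreasing in $k$.

Throughout, we write
$$
L=\ln\frac Nm,\qquad \alpha=\frac{2kL}{m},
$$
and we let $\lambda(\alpha)\in(0,1)$ be the solution of
$$
\lambda-1-\ln\lambda=\alpha. \tag{1}
$$
Then $1-\lambda(\alpha)\le\sqrt{2\alpha}$. The two sides have the same order for bounded $\alpha$, and their ratio tends to one as $\alpha\to0$. All asymptotic statements refer to sequences of problems with $N/m\to\infty$, and $c>0$ is an arbitrary fixed constant.

*Design for one sparsity level.* Suppose that $k\ge(N/m)^c$ and $\alpha\to0$. We show (Theorem 3) that every design has loss at least $(2-o(1))\sqrt{kL/m}$, and that this is sharp when $\ln(m/k)=o(L)$. For $N$ polynomial in $k$, it follows that a loss $\ell$ tending to zero slowly enough requires exactly $(4+o(1))\ell^{-2}k\ln(N/k)$ measurements.

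*Lexicographic design.* We give first priority to a level $k_1$ with $(N/m)^c\le k_1=o(m/L)$. In [2] the first level must be optimized exactly. We require only that it be optimized asymptotically, which means $\rho_{k_1}\to1$. We show (Theorem 4) that the optimal limit of $\rho_k$ at a second level with $\alpha\to\alpha_0\in(0,\infty)$ is $\lambda(\alpha_0)$. The same random design is optimal for every $\alpha_0$.

Both results follow from one upper bound, Theorem 1. The main difficulty is that detection imposes only a *lower* isometry bound. A good design can have many strongly correlated columns, and deleting columns need not remove them (Remark 4).

The proof builds a bad signal in rounds, as in the incremental search for large submatrices in [10]. The columns are drawn from distributions that evolve by linear tilts, as in stochastic localization [11], [12]. Troublesome directions are blocked as in discrepancy minimization [13]. The new ingredient is Lemma 2, which shows, by minimax and a polynomial filter, that a lower isometry bound alone provides suitable tilts.

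## 3. An Upper Bound for the Worst-case Problem

**Theorem 1.** *Suppose that $N/m\to\infty$ and $\alpha=O(1)$. Suppose also that $\rho_{k_1}(C)\to1$ for some integers $k_1$ with $(N/m)^c\le k_1\le k$. Then*
$$
1-\rho_k(C)\ \ge\ (1-o(1))\,(1-\lambda(\alpha)).
$$

We argue by contradiction. After passing to a subsequence, we assume in this section and in the Appendix that $\alpha\to\alpha_0\ge0$ and
$$
1-\rho_k(C)\le(1-2\kappa)(1-\lambda(\alpha)) \tag{2}
$$
for a fixed $\kappa\in(0,1/2)$. Put $\Delta=\sqrt\alpha$. Inequalities are asserted for all sufficiently late terms of the sequence. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

### 3.1. The Schedule

The first lemma specifies the size of the signal in each round, and how much that round should cancel of the earlier ones.

**Lemma 1.** *There are an integer $J$, a unit vector $b\in\mathbb R^J$ and a strictly lower triangular matrix $\Gamma=(\gamma_{rs})$ with $\|\Gamma\|_F<1$, all fixed along the sequence, such that*
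$$
1-|b+\Delta\Gamma^Tb|^2\ge(1-\kappa)(1-\lambda(\alpha)).
$$

*Proof.* See Appendix A.

Fix $\beta_1,\dots,\beta_J>0$ and $\varepsilon\in(0,1/3)$ with $\sum_r\beta_r<1$ and $\sum_s\gamma_{rs}^2\le(1-3\varepsilon)\beta_r$ for every $r$. Define
$$
n_r=\lceil\beta_rk\rceil,\qquad \theta_{rs}=\frac{\Delta\gamma_{rs}m}{\sqrt{n_rn_s}},\qquad W=\frac{e^{-\varepsilon L}}m .
$$
Since $k\to\infty$ and $\Delta^2m=2kL$, we have
$$
\sum_rn_r\le k,\qquad \theta_{rs}=O(L/\Delta),\qquad \sum_{s<r}\frac{n_s\theta_{rs}^2}{2m}\le(1-3\varepsilon)L. \tag{3}
$$

### 3.2. Distributions on the Columns

Let $A=\sqrt{N/m}\,C$ have columns $a_i$, so that $N^{-1}\sum_ia_ia_i^T=I/m$. Put
$$
\delta=1-\rho_{k_1}(C),\qquad \eta=(\delta+1/L)^{1/4},\qquad e_i=|a_i|^2-1+\delta .
$$
Then $\delta\to0$, $\eta\to0$, and $\delta\le\sqrt2\,\Delta$ by (2). Also $\delta>0$, since otherwise the $N>m$ columns would be orthonormal.

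The numbers $e_i$ are nonnegative and have average $\delta$. We keep only the columns in
$$
U=\{i:\ e_i\le\min(1,\delta L)\}.
$$
By Markov's inequality, the omitted columns form a fraction at most $\delta+1/L$ of all columns. They contribute at most $2\delta+1/L$ to the trace of $N^{-1}\sum_i a_ia_i^T$. On $U$, the squared column norms are at most $2$, and their average is at most $1$.

From now on, indices range over the signed set $\Omega=U\times\{\pm1\}$. For $i\in\Omega$, let $u_i$ be the corresponding signed coordinate vector, let $a_i=Au_i$, and define $e_i$ as before.

A *population* is a strictly positive probability vector $w$ on $\Omega$ with $\max_iw_i\le2W$. Its mean and second moment are
$$
d(w)=\sum_iw_ia_i,\qquad S(w)=\sum_iw_ia_ia_i^T .
$$
We call $w$ *regular* if
$$
\sqrt m\,\|S(w)-I/m\|_F\le\eta\qquad\text{and}\qquad\sum_iw_ie_i\le\delta/\sqrt\eta .
$$
The uniform distribution $w^0$ on $\Omega$ satisfies
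$$
w_i^0\le\frac1N\le W,\quad d(w^0)=0,\quad \sum_iw^0_ie_i\le\delta,\quad m\|S(w^0)-I/m\|_F^2=O(\eta^4). \tag{4}
$$
The last estimate holds because the omitted part of the second moment lies between $0$ and $I/m$ and has trace $O(\eta^4)$.

The next lemma shows how to move the mean of one population in the direction of a sample from another. Each weight changes by a small factor, and the second moment is almost unaffected.

**Lemma 2.** *There is a sequence $\omega\to0$ with the following property. Let $w,p$ be regular populations. Put $\mathcal A=\{i:w_i\le W\}$ and $f=1-w(\mathcal A)$. Then there is an array $(h_{ij})_{i,j\in\Omega}$, zero for $i\notin\mathcal A$, such that:*

*(a) $\sum_iw_ih_{ij}=0$, $\ \sum_jp_jh_{ij}=0$ and $|h_{ij}|\le\omega\Delta/L$ for all $i,j$.*

*(b) The numbers $V_i=\sum_jp_jh_{ij}^2$ satisfy $\sum_iw_i(mV_i-1)_+\le\omega$.*

*(c) $\sum_jp_j\big\|\sum_iw_ih_{ij}a_ia_i^T\big\|_F^2=O\big((mL)^{-2}\big)$.*

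*(d) The vectors $\xi_j=a_j-d(p)$ and $v_j=m\sum_iw_ih_{ij}a_i-\xi_j$ satisfy*
$$
\Delta\sum_jp_j|v_j|^2+\Big|\sum_jp_j\langle v_j,\xi_j\rangle\Big|\le\omega+O(\sqrt f).
$$

*The implied constants do not depend on $w$ or $p$.*

*Proof.* See Appendix B.

### 3.3. Construction of a Signal with Low SNR

*Proof of Theorem 1.* We maintain populations $w^1,\dots,w^J$, all initially equal to $w^0$. In round $s=1,\dots,J$, let $p$ be the current value of $w^s$, and draw $n_s$ indices independently from $p$.

Before each draw, and for each $r>s$, we choose an array $h$. If $w^r$ and $p$ are regular, it is the array given by Lemma 2. Otherwise $h=0$. When the index $j$ is drawn, we update
$$
w^r_i\ \longleftarrow\ w_i^r\,(1+\theta_{rs}h_{ij}).
$$
By (a) and (3), $|\theta_{rs}h_{ij}|=o(1)$ uniformly, the total mass is preserved, and each weight is a martingale. A weight that exceeds $W$ never changes again, and we call it *frozen*. Hence every $w^r$ remains a population. It reaches its final value before round $r$ begins.

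**Regularity.** The matrices $S(w^r)$ form a martingale. By (c), (3) and (4), at every time
$$
\mathbb E\,m\|S(w^r)-I/m\|_F^2\le O(\eta^4)+m\sum_{s<r}n_s\theta_{rs}^2\cdot O\big((mL)^{-2}\big)=O(\eta^4).
$$
Also $\mathbb E\sum_iw_i^re_i\le\delta$. By Markov's inequality, $w^r$ is regular at any given time with probability $1-O(\sqrt\eta)$.

**Frozen mass.** Fix $r$. Run the whole procedure and then draw an index $i$ from the final $w^r$. Let $\mathbb Q$ be the joint law of the history and $i$. By the martingale property, the conditional law of $i$ given the history up to any time is the value of $w^r$ at that time. Given $i$ and the past, the next draw in round $s<r$ therefore has law $p_j(1+\theta_{rs}h_{ij})$.

Under $\mathbb Q$, the corresponding increment of $\ln w_i^r$ has conditional mean
$$
\sum_jp_j(1+\theta_{rs}h_{ij})\ln(1+\theta_{rs}h_{ij})\le\big(\tfrac12+o(1)\big)\theta_{rs}^2V_i ,
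$$
and conditional second moment at most $2\theta_{rs}^2V_i$. By (b), $\mathbb E_{\mathbb Q}(mV_i-1)_+\le\omega$ at every step.

By (3), the conditional means thus sum to at most $(1-3\varepsilon+o(1))L$, plus a nonnegative variable of expectation $o(L)$. The centered increments have total variance $O(L)$. A frozen weight satisfies
$$
\ln(w_i^r/w_i^0)>\ln(WN)=(1-\varepsilon)L .
$$
Markov's and Chebyshev's inequalities give $\mathbb Q(w_i^r\text{ is frozen})=o(1)$. This probability equals the expected final frozen mass. Frozen mass never decreases, so $\mathbb Ef=o(1)$ uniformly in time.

At steps with $h=0$ we have $v_j=-\xi_j$, and the left side of (d) is $O(1)$. Combining the last two estimates with (d), we find that the vectors $v,\xi$ belonging to any one draw satisfy, uniformly,
$$
\mathbb E|v|^2=o(1/\Delta),\qquad \mathbb E\langle v,\xi\rangle=o(1). \tag{5}
$$
Both vectors have conditional mean zero given the past.

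**The signal.** Define
$$
x=\sum_{r}\frac{b_r}{\sqrt{n_r}}\sum_{j\text{ drawn in round }r}u_j,
\qquad
z_s=\frac1{\sqrt{n_s}}\sum_{j\text{ drawn in round }s}\xi_j ,
$$
where draws are counted with multiplicity. The vector $x$ is $k$-sparse.

A draw in round $s<r$ changes $d(w^r)$ by $\theta_{rs}(\xi_j+v_j)/m$. Hence the final mean satisfies
$$
\sqrt{n_r}\,d(w^r)=\Delta\sum_{s<r}\gamma_{rs}z_s+E_r,
\qquad
E_r=\Delta\sum_{s<r}\frac{\gamma_{rs}}{\sqrt{n_s}}\sum_{j\text{ drawn in round }s}v_j .
$$
Here $v_j$ refers to the array used for $w^r$ at that draw. Martingale differences are orthogonal, so (5) gives
$$
\mathbb E|E_r|^2=o(\Delta),\qquad \mathbb E\langle E_r,z_s\rangle=o(\Delta).
$$
The $z_s$ are orthogonal in expectation, and
$$
\mathbb E|z_s|^2\le\mathbb E\sum_iw_i^s|a_i|^2=\sum_iw_i^0|a_i|^2\le1 .
$$
Now
$$
Ax=\sum_rb_r\big(z_r+\sqrt{n_r}\,d(w^r)\big)=\sum_s(b+\Delta\Gamma^Tb)_s\,z_s+\sum_rb_rE_r ,
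$$
and therefore
$$
\mathbb E|Ax|^2\le|b+\Delta\Gamma^Tb|^2+o(\Delta). \tag{6}
$$

Two different draws select the same unsigned column with probability at most $4W$. Since $(\sum_r|b_r|\sqrt{n_r})^2\le k$, we obtain
$$
\mathbb E|x|^2\ge1-4kW=1-o(\Delta).
$$
Every outcome satisfies $|Ax|^2\ge\rho_k(C)|x|^2$. Taking expectations and using (6) and Lemma 1 gives
$$
1-\rho_k(C)\ge(1-\kappa)(1-\lambda(\alpha))-o(\Delta).
$$
Since $1-\lambda(\alpha)$ has order $\Delta$, this contradicts (2). $\square$

## 4. Solution to the Worst-case Problem

### 4.1. Random Projections

A *random projection* is a design whose row space is a uniformly distributed $m$-dimensional subspace. The following estimate is the standard union bound (compare [4] and [5] for Gaussian matrices). We include it to match the constants.

**Theorem 2.** *Suppose that $N/m\to\infty$, $\alpha=O(1)$ and $\ln(m/k)=o(L)$. Then, with probability tending to one, a random projection satisfies*
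$$
1-\rho_k(C)\le(1+o(1))(1-\lambda(\alpha)).
$$

*Proof.* Let $A=\sqrt{N/m}\,C$ and let $x$ be a fixed unit vector. By [14, Lemma 2.2], the events $|Ax|^2\le t$ (for $t<1$) and $|Ax|^2\ge t$ (for $t>1$) each have probability at most $\exp(-\frac m2(t-1-\ln t))$.

Fix $\tau\in(0,1/4)$, and let $t_-<1<t_+$ solve $t-1-\ln t=(1+\tau)\alpha$. Take a $\tau$-net of the unit sphere on each set $T$ of $k$ coordinates. The total number of net points is at most
$$
\big(3eN/(\tau k)\big)^k=e^{(1+o(1))kL}.
$$
Each point violates $t_-\le|Ax|^2\le t_+$ with probability at most $2e^{-(1+\tau)kL}$. With probability tending to one, none does.

On this event, for every $T$,
$$
\|A_T^TA_T-I\|\le(1-2\tau)^{-1}\max|t_\pm-1|=O(\sqrt\alpha).
$$
Approximating a unit vector by a net point gives $\rho_k\ge t_--O(\tau\sqrt\alpha)$. Since $\lambda'=-\lambda/(1-\lambda)$, we also have $t_-=\lambda(\alpha)-O(\tau\sqrt\alpha)$. Now let $\tau\to0$. $\square$

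### 4.2. Sparsity Levels $k=o(m/L)$

In this range, no condition at a lower level is needed.

**Theorem 3.** *Suppose that $N/m\to\infty$, $k\ge(N/m)^c$ and $kL/m\to0$. Then*
$$
\max_{CC^T=I}\rho_k(C)\ \le\ 1-(2-o(1))\sqrt{\frac{k\ln(N/m)}{m}} .
$$
*If also $\ln(m/k)=o(L)$, then the optimal loss is $(2+o(1))\sqrt{kL/m}$, and a random projection attains it with probability tending to one.*

*Proof.* Here $1-\lambda(\alpha)=(2+o(1))\sqrt{kL/m}\to0$. If the bound failed along a subsequence, the optimal designs would have $\rho_k\to1$ along it. Theorem 1 with $k_1=k$ would then give a contradiction. The second statement follows from Theorem 2. $\square$

**Corollary 1.** *Suppose that $N/k\to\infty$, $N\le k^{O(1)}$, $\ell\to0$ and $\ln(1/\ell)=o(\ln(N/k))$. The least $m$ for which some design has loss at most $\ell$ at level $k$ is*
$$
(4+o(1))\,\ell^{-2}\,k\ln(N/k).
$$

*Proof.* Sufficiency follows from Theorem 2. For necessity, suppose that a design has loss at most $\ell$ with $m\le(4-\tau)\ell^{-2}k\ln(N/k)$, where $\tau>0$ is fixed. Then $m\ge k$, so $L\sim\ln(N/k)$. Put
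$$
k'=\left\lceil \frac{m\ell^2}{(4-\tau)\ln(N/k)}\right\rceil .
$$
We have $k^{1-o(1)}\le k'\le k$ and $k'L/m\to0$. By Theorem 3, the loss at level $k'$ is at least $(2-o(1))\ell/\sqrt{4-\tau}$, which exceeds $\ell$. $\square$

*Remark 1:* The squared Kolmogorov $m$-width in $\ell_2^N$ of the set of $k$-sparse unit vectors equals $1-(m/N)\max_C\rho_k(C)$. Under all the hypotheses of Theorem 3, it is therefore
$$
1-\frac mN+(2+o(1))\frac{\sqrt{mk\ln(N/m)}}{N}.
$$

### 4.3. Sparsity Levels of Order $m/L$

**Theorem 4.** *Suppose that $N/m\to\infty$, $(N/m)^c\le k_1=o(m/L)$ and $2kL/m\to\alpha_0\in(0,\infty)$. Then every sequence of designs with $\rho_{k_1}(C)\to1$ satisfies*
$$
\limsup\rho_k(C)\le\lambda(\alpha_0).
$$
*A random projection satisfies $\rho_{k_1}\to1$ and $\rho_k\to\lambda(\alpha_0)$ in probability. Thus the lexicographically optimal limit of $(\rho_{k_1},\rho_k)$ is $(1,\lambda(\alpha_0))$.*

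*Proof.* The upper bound is Theorem 1. Since $m/k=O(L)$, Theorem 2 applies at level $k$. For each fixed $\alpha'>0$ it also applies at level $\lfloor\alpha'm/(2L)\rfloor$, which eventually exceeds $k_1$. Hence a random projection has $\rho_{k_1}\ge\lambda(\alpha')-o(1)$ with probability tending to one. Letting $\alpha'\to0$ gives $\rho_{k_1}\to1$ in probability. Theorems 1 and 2 together now give $\rho_k\to\lambda(\alpha_0)$. $\square$

*Remark 2:* Theorem 4 describes a trade-off. If $\liminf\rho_k>\lambda(\alpha_0)$, then $\limsup\rho_{k_1}<1$. A design that beats the random projection at level $k$ must therefore lose a fixed fraction of the SNR on much sparser signals, where the loss of the random projection tends to zero.

### 4.4. Equiangular Frames and Coherent Frames

*Remark 3:* A uniform tight frame with coherence $\mu$ has $\rho_{k_1}\ge1-k_1\mu$ by Gershgorin's theorem. The upper bound of Theorem 4 therefore covers every such frame whose coherence is at most a fixed negative power of $N/m$. This includes all equiangular tight frames, for which $\mu\le m^{-1/2}$ and $N\le m^2$. It is stated in [2, Section 4.4] that these frames attain $\rho_k=1-\mu$ for all $k>2$. Theorem 3 shows that this cannot hold in its range.

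*Remark 4:* An asymptotically optimal design can be far from a restricted isometry. In the setting of Theorem 4, divide the coordinates into $\lfloor m/L\rfloor$ nearly equal groups. Enlarge the row space of a random projection by the indicator vectors of these groups. This adds $o(m)$ rows and cannot decrease $|Cx|$, so the limit $(1,\lambda(\alpha_0))$ is preserved.

However, any set of more than $2mL$ columns contains $\lceil L^2\rceil\le k$ columns from one group. The constant unit vector on those columns has normalized energy at least $(1-o(1))L$. Thus no such set of columns has a bounded upper isometry constant at level $k$.

## 5. Conclusions

For large compression ratios, and for sparsity levels at least a fixed power of that ratio, we have determined the asymptotic lexicographic optimum of the worst-case SNR. It is given by (1) and is attained by a random projection. When $k=o(m/L)$ and $\ln(m/k)=o(L)$, the random projection also minimizes the leading term of the loss among all designs.

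Two restrictions remain. We have not shown that $\lambda(\alpha_0)$ bounds designs that give up a fixed fraction of the SNR at level $k_1$. We also do not treat levels $k_1=(N/m)^{o(1)}$, because the filter in Appendix B has coefficients exponential in $L$.

## Appendix

### A. Proof of Lemma 1

Suppose first that $\alpha_0=0$. Take $b=J^{-1/2}(1,\dots,1)^T$ and $\gamma_{rs}=-\sqrt2/J$ for $r>s$. Then $\|\Gamma\|_F^2=1-1/J$ and
$$
1-|b+\Delta\Gamma^Tb|^2=\sqrt2\,(1-1/J)\Delta-O(\Delta^2).
$$
Since $1-\lambda(\alpha)\sim\sqrt2\Delta$, any $J>1/\kappa$ works.

Now suppose that $\alpha_0>0$. Choose $t\in(\lambda(\alpha_0),1)$ with $1-t>(1-\kappa)(1-\lambda(\alpha_0))$. Let $D$ be the $J\times J$ diagonal matrix with one entry $\sqrt t$ and all other diagonal entries $t^{-1/(2J-2)}$. Its determinant is one.

A linear map whose singular values have product one sends some unit vector to a unit vector. The map induced on the orthogonal complements of these two vectors has the same property. By induction, suitable orthonormal bases turn $D$ into an upper triangular matrix $I+X^T$ with unit diagonal. This is the geometric mean decomposition [15]. As $J\to\infty$,
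$$
\|X\|_F^2=t+(J-1)t^{-1/(J-1)}-J\ \longrightarrow\ t-1-\ln t<\alpha_0 .
$$
Fix a large $J$, put $\Gamma=X/\sqrt{\alpha_0}$, and choose a unit vector $b$ with $|(I+X^T)b|^2=t$. Then $|b+\Delta\Gamma^Tb|^2\to t$. $\square$

### B. Proof of Lemma 2

All estimates below are uniform in the regular populations $w,p$.

We regard an array $X$ as an operator from $L^2(p)$ to $L^2(w)$, acting by $(Xg)_i=\sum_jp_jX_{ij}g_j$. Put
$$
\langle X,Y\rangle=\sum_{i,j}w_ip_jX_{ij}Y_{ij},\qquad \|X\|_2^2=\langle X,X\rangle,\qquad \|X\|_1=\sum_{i,j}w_ip_j|X_{ij}| .
$$
Thus $\|X\|_2$ is the Hilbert–Schmidt norm. The *row sums* and *column sums* of $X$ are $\sum_jp_j|X_{ij}|$ and $\sum_iw_i|X_{ij}|$. We also write
$$
(Xa)_i=\sum_jp_jX_{ij}a_j,\qquad \mathcal E(X)=\sum_iw_i|(Xa)_i|^2 .
$$
For operators on $L^2(w)$ we use the same notation with $p=w$.

Let $G_{ij}=\langle a_i,a_j\rangle$, and let $G_{\mathcal A}$ be $G$ with the rows outside $\mathcal A$ set to zero. Regularity gives
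$$
\|S(w)\|_F,\ \|S(p)\|_F\le 2/\sqrt m,\qquad m\|G\|_2^2=m\operatorname{tr}\big(S(w)S(p)\big)=1+O(\eta).
$$

**Step 1: Two estimates.** Let $Z$ be a contraction on $L^2(w)$. The matrix $S_Z=\sum_iw_i(Za)_i(Za)_i^T$ satisfies $0\preceq S_Z\preceq S(w)$. Its trace is $\mathcal E(Z)$, and its rank is at most that of $Z$. Since $\|ZG\|_2^2=\operatorname{tr}(S_ZS(p))$, we get
$$
m\|ZG\|_2^2\le\mathcal E(Z)+2\eta,\qquad \mathcal E(Z)\le2\sqrt{\operatorname{rank}(Z)/m}. \tag{7}
$$
In particular, a set of rows of $w$-mass $t$ contributes at most $(2t+2\eta)/m$ to $\|G\|_2^2$. By symmetry, the same holds for columns.

Next, we claim that every array $X$ with row sums at most $k_1^{1/4}$ satisfies
$$
|\langle X,G\rangle|\le2\sqrt W\,\|X\|_2+\Big(\frac{2\delta}{\sqrt\eta}\big(\mathcal E(X)+\eta\delta\big)\Big)^{1/2}. \tag{8}
$$
This is where the lower isometry bound at level $k_1$ enters.

The quadratic form $H(x)=|Ax|^2-(1-\delta)|x|^2$ is nonnegative on $k_1$-sparse vectors. We use Maurey's sampling argument, as in the transfer principle of [16]. For $x\ne0$ supported on $U$, let $|x|_1$ be its $\ell_1$ norm. Draw $k_1$ coordinates independently with probabilities $|x_l|/|x|_1$. Let $\tilde x$ be $|x|_1$ times the average of the corresponding coordinate vectors, signed as in $x$. Then
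$$
0\le\mathbb EH(\tilde x)\le(1-1/k_1)H(x)+\delta L|x|_1^2/k_1 .
$$
Hence $H(x)\ge-\zeta|x|_1^2$, where $\zeta=\delta L/(k_1-1)$.

Apply this to $x=u_i-tg_i$, where $g_i=\sum_jp_jX_{ij}u_j$ and $t\in\mathbb R$. We have
$$
|x|_1^2\le2+2t^2\sqrt{k_1},\qquad |x|^2\ge1-2|t||\langle u_i,g_i\rangle|.
$$
Only two indices $j$ contribute to $\langle u_i,g_i\rangle$, so
$$
|\langle u_i,g_i\rangle|\le2\sqrt W\Big(\sum_jp_jX_{ij}^2\Big)^{1/2}.
$$
Averaging over $i$ with weights $w_i$ gives
$$
0\le\Big(\frac{\delta}{\sqrt\eta}+2\zeta\Big)-2t\langle X,G\rangle+4|t|\sqrt W\|X\|_2+t^2\big(\mathcal E(X)+2\zeta\sqrt{k_1}\big).
$$
Since $k_1\ge e^{cL}$ and $\eta\ge L^{-1/4}$, we have $2\zeta\sqrt{k_1}\le\eta\delta$. Optimizing over $t$ proves (8).

**Step 2: A convex set of arrays.** Let $n=\lfloor c_0L\rfloor$, where the constant $c_0>0$ is small enough that $n6^n\le k_1^{1/4}$. Put
$$
\sigma=(1+\sqrt\eta/\Delta)/m,\qquad \mu=\eta^{1/10}\Delta/L .
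$$
Let $\mathcal S\subset\mathbb R^m$ be spanned by the eigenvectors of $S(w)$ with eigenvalue above $\sigma$. Regularity gives $\dim\mathcal S\le\eta\Delta^2m$.

Let $\mathcal V\subset L^2(w)$ be spanned by the constant function and the functions $i\mapsto\langle a_i,z\rangle$ with $z\in\mathcal S$. Since $\eta\Delta^2m=2\eta kL\ge1$,
$$
\dim\mathcal V\le2\eta\Delta^2m. \tag{9}
$$

Let $\mathcal K$ be the set of arrays $h$ such that

- (K1) $h$ vanishes on the rows outside $\mathcal A$, and its columns are orthogonal to $\mathcal V$;
- (K2) $\sqrt m\,\|h-G_{\mathcal A}\|_2\le\eta^{1/20}$;
- (K3) $\sum_jp_j\|\sum_iw_ih_{ij}a_ia_i^T\|_F^2\le24/(mn)^2$.

This set is convex and compact. We claim that it contains an array $h^0$ with
$$
\sum_{i,j}w_ip_j(|h^0_{ij}|-\mu)_+\le\frac1{mL^2}. \tag{10}
$$
The left side is the maximum of $\langle Y,h^0\rangle-\mu\|Y\|_1$ over arrays with $|Y_{ij}|\le1$. This expression is affine in $h^0$ and concave in $Y$, and $\mu\le1$. By the minimax theorem, it is enough to find, for each such $Y$, an array $h\in\mathcal K$ with
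$$
\langle Y,h\rangle\le\mu y,\qquad\text{where } y=\|Y\|_1+\frac1{mL^2}. \tag{11}
$$

**Step 3: The filter.** Fix $Y$. All constants in Steps 3 and 4 are independent of it.

Call a column *good* if its column sum in $Y$ is at most $y\eta^{-1/8}$. Call row $i$ *good* if $i\in\mathcal A$, its row sum in $Y$ is at most $y\eta^{-1/8}$, and $a_i^TS(w)a_i\le3/m$.

Since $|a_i|^2\le2$, a row that violates the last condition has $a_i^T|S(w)-I/m|\,a_i>1/m$. Here $|\cdot|$ denotes the matrix absolute value. Such rows have mass at most
$$
m\operatorname{tr}\big(S(w)\,|S(w)-I/m|\big)\le2\eta .
$$
Thus the columns, and the rows in $\mathcal A$, that are not good have mass $O(\eta^{1/8})$. Let $G'$ equal $G$ on the good rows and good columns, and zero elsewhere. By (7),
$$
m\|G'-G_{\mathcal A}\|_2^2=O(\eta^{1/8}). \tag{12}
$$

Let $B$ equal $\eta^{1/8}Y/y$ on the good rows and good columns, and zero elsewhere. Its row and column sums are at most one, and its entries are bounded by $mL^2$.

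Let $K$ be the operator on $L^2(w)$ with entries $mG_{ii'}^2/3$ when both $i$ and $i'$ are good rows, and zero otherwise. It is positive semidefinite, and its row sums are at most one. Put
$$
P=\tfrac12(BB^*+K).
$$
Then $P$ is positive semidefinite and supported on the good rows. Its row sums are at most one, and its entries are bounded by $mL^2$. Hence $0\preceq P\preceq I$ and $\|P\|_2^2\le mL^2$.

With $T_n$ the Chebyshev polynomial, define
$$
\varphi(t)=\frac{1-T_n(1-2t)}{2n^2t},\qquad\text{so that}\qquad
\varphi(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^2 .
$$
This is the Fejér kernel. On $[0,1]$ it satisfies
$$
0\le\varphi\le1,\qquad t\varphi(t)\le n^{-2},\qquad 1-\varphi(t)\le n^2t .
$$
The last bound follows from $1-\varphi(\sin^2\vartheta)=2n^{-2}\sum_{l,l'=1}^n\sin^2((l-l')\vartheta)$. The coefficients of $\varphi$ have absolute sum at most $T_n(3)\le6^n$.

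Put $F=\varphi(P)$. Then $F$ is a contraction, and $FPF\preceq n^{-2}I$. The operator $I-F$ has row sums at most $6^n$, and $\|I-F\|_2\le n^2L\sqrt m$.

We apply (8) to $I-F$, with $p=w$. Since $0\preceq I-F\preceq I$ and $\mathcal E(I-F)\le2$, this gives
$$
\mathcal E(I-F)\le\sum_iw_i\big\langle a_i,((I-F)a)_i\big\rangle
\le2e^{-\varepsilon L/2}n^2L+(6\delta/\sqrt\eta)^{1/2}=O(\eta). \tag{13}
$$

**Step 4: Proof of (11).** Let $X=(n/2)FB$. It is supported on the good rows and good columns, and its row sums are at most $k_1^{1/4}$. It is a contraction, because $BB^*\preceq2P$. Put
$$
\nu^2=\|X\|_2^2/m+\Delta^2,\qquad \nu>0 .
$$

The Gram operator $(\langle a_j,a_{j'}\rangle)$ on $L^2(p)$ has the same nonzero eigenvalues as $S(p)$. It is therefore bounded above by $I/m$ plus a symmetric operator of Hilbert–Schmidt norm at most $\eta/\sqrt m$. Consequently,
$$
\mathcal E(X)\le\frac{\|X\|_2^2}m+\frac{\eta}{\sqrt m}\|X^*X\|_2\le\nu^2+\eta\nu .
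$$
We have $\delta\le\eta^4$ and $\delta\le\sqrt2\Delta\le\sqrt2\nu$. Thus (8) yields
$$
|\langle X,G'\rangle|=|\langle X,G\rangle|=O(\eta^{1/4}\nu).
$$
Define
$$
G''=G'-\frac{\langle X,G'\rangle}{m\nu^2}\,X .
$$
Then
$$
\sqrt m\,\|G''-G'\|_2=O(\eta^{1/4}),\qquad
|\langle X,G''\rangle|=|\langle X,G'\rangle|\frac{\Delta^2}{\nu^2}=O(\eta^{1/4}\Delta). \tag{14}
$$
In particular, $\|G''\|_2\le2/\sqrt m$.

Let $\mathcal V'$ consist of the functions in $\mathcal V$, set to zero outside the good rows. Let $\Pi$ be the orthogonal projection onto $F\mathcal V'$. We take
$$
h=F(I-\Pi)G'' .
$$
This array is supported on the good rows and good columns. Since $F$ is self-adjoint, (K1) holds.

For (K2), note that $\Pi$ and $I-F$ are supported on the good rows. Therefore
$$
\|h-G'\|_2\le\|G''-G'\|_2+\|\Pi G\|_2+\|(I-F)G\|_2 .
$$
By (7), (9), (13) and (14), the right side is $O(\eta^{1/4}/\sqrt m)$. With (12), this proves (K2).

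The left side of (K3) equals $(3/m)\langle h,Kh\rangle$, and
$$
\frac3m\langle h,Kh\rangle\le\frac6m\langle h,Ph\rangle\le\frac{6}{mn^2}\|G''\|_2^2\le\frac{24}{(mn)^2}.
$$
So $h\in\mathcal K$.

Finally, $\|\Pi X\|_2\le\Delta\sqrt{2\eta m}$ by (9). Using (14), we obtain
$$
\langle Y,h\rangle=\frac{2y}{n\eta^{1/8}}\big(\langle X,G''\rangle-\langle\Pi X,G''\rangle\big)
=O\big(y\,\eta^{1/8}\Delta/L\big).
$$
This proves (11), and hence (10).

**Step 5: Clipping and centering.** Let $h^0\in\mathcal K$ satisfy (10), and put $q_j=\sum_iw_i(|h^0_{ij}|-\mu)_+$. We form the final array $h$ by four operations:

1. Clip all entries to $[-\mu,\mu]$.
2. From the entries of each column in $\mathcal A$, subtract their $w$-weighted mean.
3. Set to zero every column with $q_j>1/(mL)$. These columns have $p$-mass at most $1/L$.
4. Subtract from each row its $p$-mean.

The result is centered in both indices, vanishes outside $\mathcal A$, and is bounded by $4\mu$. This proves (a).

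The columns of $h^0$ have $w$-mean zero. Operations 1 and 2 therefore change column $j$ by at most $2q_j$ in $L^1(w)$. For a column that survives operation 3, the matrix $\sum_iw_ih_{ij}a_ia_i^T$ and the vector $\sum_iw_ih_{ij}a_i$ thus change by at most $4/(mL)$, in Frobenius and Euclidean norm respectively. Operations 3 and 4 cannot increase the left side of (c). So (c) follows from (K3).

We next show that
$$
m\|h-G_{\mathcal A}\|_2^2=o(1). \tag{15}
$$
Since $|G_{ij}|\le2$, we have
$$
(|h^0_{ij}|-\mu)_+^2\le4(|h_{ij}^0|-\mu)_++4(h^0-G_{\mathcal A})_{ij}^2 .
$$
Operation 1 therefore makes a change of squared norm $o(1/m)$. Operation 2 makes a change of squared norm at most $\mu\sum_jp_jq_j=o(1/m)$. By (7), operation 3 adds $o(1/m)$ to the squared distance from $G_{\mathcal A}$.

Operation 4 is an orthogonal projection on arrays. It changes $G_{\mathcal A}$ by a squared norm of at most
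$$
d(p)^TS(w)d(p)\le\|S(p)\|\,\|S(w)\|\le\big(1/m+\eta/\sqrt m\big)^2=o(1/m).
$$
Together with (K2), these estimates prove (15).

By (15) and the Cauchy–Schwarz inequality,
$$
\sum_{i\in\mathcal A}w_i\,\big|V_i-a_i^TS(p)a_i\big|=o(1/m).
$$
Also $m\,a_i^TS(p)a_i\le1+e_i+m\,a_i^T|S(p)-I/m|\,a_i$. The last two terms have $w$-average at most $\delta/\sqrt\eta+2\eta$. This proves (b).

**Step 6: Proof of (d).** By (7), (K2) and (15),
$$
m\|h^0-G\|_2^2+m\|h-G\|_2^2=o(1)+O(f). \tag{16}
$$
The rows of $h$ are centered, so
$$
\sum_jp_j\langle v_j,\xi_j\rangle=m\langle h,G\rangle-\operatorname{tr}S(p)+|d(p)|^2=o(1)+O(\sqrt f).
$$

Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $\mathcal S^\perp$, and put $R=QS(w)-I/m$. By (K1),
$$
\sum_iw_ih^0_{ij}a_i-\frac{a_j}m=Q\sum_iw_i(h^0-G)_{ij}\,a_i+Ra_j .
$$
The map $g\mapsto Q\sum_iw_ig_ia_i$ has squared norm at most $\sigma$ on $L^2(w)$. The matrix $R$ is symmetric, with $\|R\|\le\sigma$ and
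$$
\|R\|_F^2\le\eta^2/m+(\dim\mathcal S)/m^2=o(1/m).
$$
Using (16) and $m\sigma=O(1/\Delta)$, we find
$$
\begin{aligned}
\sum_jp_j\Big|m\sum_iw_ih^0_{ij}a_i-a_j\Big|^2
&\le2m^2\sigma\big(\|h^0-G\|_2^2+\|R\|_F\|S(p)\|_F\big)\\
&=\big(o(1)+O(f)\big)/\Delta .
\end{aligned}
$$
Operations 1–3 increase this quantity by at most a factor of two and an additive $O(1/L)$. Operation 4, together with the replacement of $a_j$ by $\xi_j$, turns the second moment into a variance and so cannot increase it. This proves (d). $\square$
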